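# Two Neighbors per Follower Suffice for Global Shape Control of Generic Spinning Formations in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study 3D formation shape control for $N\ge4$ single-integrator agents that measure relative positions in unaligned right-handed frames and have no memory, clock, or communication. The orthogonal basis controller of Liu and de Queiroz achieves global asymptotic stability on acyclic graphs with $3N-6$ links. We show that $2N-3$ links suffice for the *global exponential* stability of a generic shape, with no reflection ambiguity, provided the formation may spin about the line through its first two agents. The nonzero spin rate and the convergence rate can be prescribed independently, and each two-neighbor follower after the third agent needs one sufficiently large gain. For generic shapes and static laws that are continuously differentiable near the target, no directed graph with fewer links permits even local exponential stability. In the same setting, we characterize the acyclic graphs that permit it, with and without spin. On the original graphs with $3N-6$ links, our controller gives global exponential stability with no spin and with arbitrary positive gains.

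**Keywords:** Formation Control; Orthogonal Basis; Directed Graphs; Global Exponential Stability; Minimal Sensing.

## 1. Introduction

A team of agents with no common compass can hold a shape by regulating the distances along the edges of a rigid graph (Krick et al., 2009). In space, this takes at least $3N-6$ links. Convergence is in general only local, since distances do not separate the desired shape from its flipped and reflected versions. Two questions therefore arise: how can convergence be made global, and how many links does this require?

The first question has been addressed by changing the controlled variables. Anderson et al. (2017) added signed areas to the distances, and Mehdifar et al. (2021) used bipolar coordinates in the plane. In 3D, Liu and de Queiroz (2020) projected the position of each follower onto an orthogonal basis built from its three neighbors. Their main results give global asymptotic and local exponential stability on acyclic graphs with $3N-6$ links. Mirzaeedodangeh et al. (2024) obtained almost global stability with the same number of links from bearings and distance ratios. Theran et al. (2026) characterized the local stability of the directed distance controller on rigid graphs.

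Sparser graphs can be used if the agents have additional resources. Oh and Ahn (2014) align the local frames. Zhao et al. (2026) reach planar shapes almost globally on trees, using internal phase variables and communication. Motion is another such resource. García de Marina et al. (2017, 2018) showed that the motion caused by distance mismatches can fix the shape of a flexible formation, such as a triangle with two links. Pereira et al. (2017) made followers behave like trailers behind a moving leader. Tang et al. (2020) relaxed bearing rigidity by persistently exciting motion in a common frame. The idea that motion can replace links is due to these works.

In this paper, we extend the main theorem of Liu and de Queiroz (2020) to graphs that are far from rigid, keeping the same agents and sensors and using a static law. Theorem 1 lets each ordinary follower have either three neighbors or, under an explicit generic condition, only two. It gives exponential convergence at a prescribed rate from every initial configuration, including collocated and collinear ones. If some ordinary follower has two neighbors, one of its gains must be large, and the formation spins in place at a nonzero rate that can be arbitrarily small. For generic shapes and static laws that are continuously differentiable near the target, two converse results show that this is sharp for exponential stabilization. Theorem 2 determines all admissible acyclic graphs and shows that the spin cannot be avoided on the new ones. Theorem 3 shows that $2N-3$ is the least number of links among all directed graphs. The main tool is a rotation-equivariant planar feedback that globally stabilizes an angle the agent cannot measure.

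## 2. Background Material

We write $|x|$ for the Euclidean norm, $\mathrm i$ for the imaginary unit, and $[\omega]_\times$ for the matrix of $x\mapsto\omega\times x$. The letter $C$ denotes positive constants that do not depend on the solution under consideration.

### 2.1 Graph Theory

Let $G=(\mathcal V,\mathcal E)$ be a directed graph without loops on $\mathcal V=\{1,\dots,N\}$. The neighbor set of $l$ is $\mathcal N_l=\{j:(l,j)\in\mathcal E\}$. If $G$ is acyclic, its vertices can be numbered so that $\mathcal N_l\subseteq\{1,\dots,l-1\}$ for all $l$.

For a configuration $p=(p_1,\dots,p_N)\in\mathbb R^{3N}$, we set $p_{ij}=p_j-p_i$. A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. We use only finitely many polynomial inequations, so our statements about generic configurations hold on an open dense set of full measure.

### 2.2 Strong Congruency

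Let $q$ be a configuration that is not collinear. In the terminology of Liu and de Queiroz (2020), the configurations *strongly congruent* to $q$ form the set
$$\mathcal S=\{(Rq_1+v,\dots,Rq_N+v):R\in SO(3),\ v\in\mathbb R^3\}.$$
This is a closed embedded submanifold of dimension six. We call $w(x)=v+\omega\times x$ a *rigid velocity field*. The tangent space $T_q\mathcal S$ consists of the vectors $(w(q_1),\dots,w(q_N))$ for such fields. A rigid velocity field that vanishes at three noncollinear points is zero.

### 2.3 Stability Results

We abbreviate globally asymptotically stable by GAS and globally exponentially stable by GES.

**Lemma 1** (Khalil, 2002, Theorem 4.14). *Let $\Phi$ be $C^1$ on $\mathbb R^n$ with bounded Jacobian, and let the origin of $\dot x=\Phi(x)$ be GES. Then there are a $C^1$ function $V$ and constants $\kappa_1,\kappa_2,\kappa_3>0$ such that*
$$\kappa_1|x|^2\le V\le\kappa_2|x|^2,\qquad \nabla V\cdot\Phi\le-|x|^2,\qquad|\nabla V|\le\kappa_3|x|.$$

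**Lemma 2** (Seibert and Suarez, 1990). *Consider a smooth cascade $\dot x=\Phi_1(x,\xi)$, $\dot\xi=\Phi_2(\xi)$. If the origins of $\dot x=\Phi_1(x,0)$ and $\dot\xi=\Phi_2(\xi)$ are GAS and all forward solutions of the cascade are bounded, then its origin is GAS.*

The next lemma combines standard estimates.

**Lemma 3.** *Let $\Phi$ be $C^1$ on $\mathbb R^n$, let the origin of $\dot x=\Phi(x)$ be GAS, and let $0<\lambda<\lambda'$. Suppose that all eigenvalues of $D\Phi(0)$ have real part less than $-\lambda$, and that $\dot W\le-2\lambda'W+C$ for a positive definite quadratic form $W$. Then there is $M$ such that $|x(t)|\le M\mathrm e^{-\lambda t}|x(0)|$ for all solutions and all $t\ge0$.* (The proof is in Appendix A.1.)

## 3. Problem Statement

There are $N\ge4$ agents with dynamics
$$\dot p_l=u_l,\qquad p_l\in\mathbb R^3,$$
and a desired configuration $q$. Agent $l$ measures $p_{lj}$, $j\in\mathcal N_l$, in a frame with unknown orientation $R_l\in SO(3)$. A *static local law* has the form
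$$u_l=R_l\,\varphi_l\big((R_l^\top p_{lj})_{j\in\mathcal N_l}\big),\tag{1}$$
where $\varphi_l$ is $C^1$ near the set $\{(Rq_{lj})_{j\in\mathcal N_l}:R\in SO(3)\}$. A solution is a locally absolutely continuous curve that satisfies the closed-loop equation almost everywhere.

The law *stabilizes* $q$ if, for every choice of constant frames, there are $M,\lambda>0$ such that
$$\operatorname{dist}(p(t),\mathcal S)\le M\mathrm e^{-\lambda t}\operatorname{dist}(p(0),\mathcal S),\qquad t\ge0,\tag{2}$$
whenever $\operatorname{dist}(p(0),\mathcal S)$ is small enough. It does so *globally* if (2) holds for every $p(0)$, and *at rest* if all inputs vanish on $\mathcal S$. Our objective is global stabilization with as few links as possible.

The controller is designed under the following assumptions.

**(A1)** We have $\mathcal N_l\subseteq\{1,\dots,l-1\}$ for all $l$, with $\mathcal N_2=\{1\}$ and $\mathcal N_3=\{1,2\}$. The points $q_1,q_2,q_3$ are not collinear.

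**(A2)** Each *ordinary follower* $l\ge4$ is of one of two types.

- *Type III:* $\mathcal N_l=\{i,j,m\}$, and $q_i,q_j,q_m$ are not collinear.
- *Type II:* $\mathcal N_l=\{i,j\}$, $q_i\ne q_j$, and
$$\Delta_l:=(q_{li}\times q_{lj})\cdot\big(q_{12}\times(o_l-q_1)\big)\ne0,\tag{3}$$
where $o_l$ is the orthogonal projection of $q_l$ onto the line $q_iq_j$.

Condition (3) says that a rotation about the line $q_1q_2$ moves $o_l$ out of the plane of $q_i,q_j,q_l$. Every framework admitted by Liu and de Queiroz (2020) satisfies (A1) and (A2), with all ordinary followers of type III. If instead all are of type II, then $|\mathcal E|=2N-3$.

**Lemma 4.** *If $q$ is generic, then (3) holds for every $l\ge4$ and every pair $\{i,j\}\subseteq\{1,\dots,l-1\}$ other than $\{1,2\}$.* (The proof is in Appendix A.2.)

## 4. Orthogonal Basis

Choose a spin rate $\sigma\in\mathbb R$, with $\sigma\neq0$ if some follower is of type II, and set
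$$\omega=\sigma\,q_{12}/|q_{12}|,\qquad w(x)=\omega\times(x-q_1).$$

Liu and de Queiroz (2020) build a basis from three neighbors. We build one from two neighbors and the agent itself. Let $l$ be a type II follower with $\mathcal N_l=\{i,j\}$, or let $l=3$ and $(i,j)=(1,2)$. For $p_i\ne p_j$, define
$$e_l=\frac{p_{ij}}{|p_{ij}|},\qquad z_l=e_l\cdot p_{il},\qquad y_l=p_{il}-z_le_l.$$
If $y_l\ne0$, put $b_l=y_l/|y_l|$ and $n_l=e_l\times b_l$. Then $\{e_l,b_l,n_l\}$ is an orthonormal basis. The agent can compute it because $p_{ij}=p_{lj}-p_{li}$.

An asterisk denotes the value at $p=q$, and $\rho_l=|y_l^*|>0$. The agent can compare $z_l$ with $z_l^*$ and $|y_l|$ with $\rho_l$. It has no measurement of its angle around the line through its neighbors.

We identify the plane orthogonal to $e_l^*$ with $\mathbb C$ by $b_l^*\mapsto1$ and $n_l^*\mapsto\mathrm i$. The map $y\mapsto e_l^*\times y$ is then multiplication by $\mathrm i$. For a type II follower, define
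$$a_l=w(o_l)\cdot b_l^*+\mathrm i\,w(o_l)\cdot n_l^*,\qquad\eta_l=\omega\times e_l^*.$$
Since $n_l^*$ is parallel to $q_{li}\times q_{lj}$, condition (3) gives $\operatorname{Im}a_l\ne0$. For $s\in\mathbb R$ and $y\perp e_l^*$, splitting $\omega$ into its parts along and orthogonal to $e_l^*$ gives
$$w(o_l+se_l^*+y)=w(o_l)+s\eta_l+(\omega\cdot e_l^*)\,e_l^*\times y-(\eta_l\cdot y)\,e_l^*.\tag{4}$$

## 5. Formation Controller

### 5.1 Error Variables

Errors are measured in a spinning frame, which is used only in the analysis. For $R\in SO(3)$, let
$$Q(t)=R\exp(t[\omega]_\times),\qquad x_l=q_1+Q^\top p_{1l},\qquad\xi_l=x_l-q_l.\tag{5}$$
Then $\xi_1=0$ and $\operatorname{dist}(p,\mathcal S)\le|\xi|$. Lemma 5 will select $R$ for each solution.

### 5.2 Control Law

We first define a complex gain. Given $\rho,k>0$ and $a\in\mathbb C$ with $\operatorname{Im}a\ne0$, put
$$c=a+k\rho,\qquad h=\rho\,\frac{\operatorname{Re}c}{|c|},\qquad\zeta(r)=h+\mathrm i\operatorname{sgn}(\operatorname{Im}a)\sqrt{r^2-h^2}\quad(r>|h|).$$
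Since $|h|<\rho$, we can choose $|h|<r_0<r_1<\rho$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,r_0]$, and equal to $1$ on $[r_1,\infty)$. Set $F(r)=0$ for $r\le r_0$, and
$$F(r)=\chi(r)\left(-k+\frac{|c|\,\zeta(r)}{r^2}\right)\quad\text{for }r>r_0.\tag{6}$$

Fix gains $k_2,\dots,k_N>0$. The first three agents use
$$\begin{aligned}u_1&=0,\\ u_2&=-k_2\big(p_{12}-|q_{12}|\,e_2\big),\\ u_3&=-k_3\big(p_{13}-z_3^*e_3-\rho_3b_3\big)+\sigma\,e_3\times y_3,\end{aligned}\tag{7}$$
where $e_2=p_{12}/|p_{12}|$. Degenerate positions are handled by arbitrary unit vectors, as in Liu and de Queiroz (2020). If $p_{12}=0$, then $e_2$ is any unit vector and $u_3=0$. If $p_{12}\ne0$ and $y_3=0$, then $b_3$ is any unit vector orthogonal to $e_3$.

For a type III follower, define constants $\alpha_1,\alpha_2,\alpha_3$ by
$$k_lq_{il}+w(q_l)=\alpha_1q_{ij}+\alpha_2q_{im}+\alpha_3\,q_{ij}\times q_{im}.$$
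Its input is
$$u_l=-k_lp_{il}+\frac{1+|q_{ij}|^2+|q_{im}|^2}{1+|p_{ij}|^2+|p_{im}|^2}\big(\alpha_1p_{ij}+\alpha_2p_{im}+\alpha_3\,p_{ij}\times p_{im}\big).\tag{8}$$
Expressing the steady velocity through relative positions follows García de Marina et al. (2016).

For a type II follower, let $F_l$ be the function (6) for the data $(\rho_l,k_l,a_l)$, and let $\mu_l$ be a further gain. Choose a smooth $\psi_l:[0,\infty)\to[0,1]$ that equals $0$ near $0$ and $1$ near $|q_{ij}|$. The input is
$$\begin{aligned}u_l&=\psi_l(|p_{ij}|)\,U_l-\big(1-\psi_l(|p_{ij}|)\big)k_lp_{il},\\ U_l&=\big[e_l^*\cdot w(q_l)-\mu_l(z_l-z_l^*)\big]e_l+\operatorname{Re}F_l(|y_l|)\,y_l+\big[\omega\cdot e_l^*+\operatorname{Im}F_l(|y_l|)\big]e_l\times y_l.\end{aligned}\tag{9}$$
The product $\psi_lU_l$ is taken to be zero when $p_{ij}=0$.

**Remark 1.** The inputs (8) and (9) are smooth on all of $\mathbb R^{3N}$. The data $q$ and $\omega$ enter (7)–(9) only through scalar constants. Apart from the arbitrary choices in (7), the formulas commute with rotations. They therefore define a static local law, and they can be evaluated in any right-handed orthonormal frame, even one that turns in an unknown way.

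### 5.3 Preliminary Analysis

We begin with the first three agents.

**Lemma 5.** *The subsystem (7) has a solution on $[0,\infty)$ from every initial condition. For each solution there is $R\in SO(3)$ such that the errors (5) satisfy*
$$\dot\xi_2=-k_2\xi_2,\qquad\dot\xi_3=-k_3\xi_3,\qquad|\xi(0)|\le C\operatorname{dist}(p(0),\mathcal S).$$

**Proof.** Agent 1 does not move. While $p_{12}\ne0$, its direction is constant and its length $r$ obeys $\dot r=-k_2(r-|q_{12}|)$, so it never returns to zero. Nor can $p_{12}$ vanish on an interval, since $u_2\ne0$ there. Hence $p_{12}=r(t)e$ for a constant unit vector $e$, with $r(t)>0$ for $t>0$.

For $t>0$ we thus have $e_3=e$ and
$$\dot z_3=-k_3(z_3-z_3^*),\qquad\dot y_3=-k_3(y_3-\rho_3b_3)+\sigma e\times y_3.$$
The same argument gives $y_3=s(t)b(t)$, where $s(t)>0$ for $t>0$, the unit vector $b(t)$ is orthogonal to $e$, and
$$\dot s=-k_3(s-\rho_3),\qquad\dot b=\sigma e\times b.$$
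Conversely, these formulas define a solution from any initial condition.

Let $R$ be the rotation that maps $e_3^*$ to $e$ and $b_3^*$ to $b(0)$. Then $Q(t)e_3^*=e$ and $Q(t)b_3^*=b(t)$. Consequently
$$\xi_2=(r-|q_{12}|)e_3^*,\qquad\xi_3=(z_3-z_3^*)e_3^*+(s-\rho_3)b_3^*,$$
which gives the two differential equations.

Put $\delta=\operatorname{dist}(p(0),\mathcal S)$. There is $R'\in SO(3)$ with $|p_{1l}(0)-R'q_{1l}|\le2\delta$ for all $l$. For unit vectors $v,v'$ and numbers $\beta\ge0$, $\beta'>0$, the triangle inequality gives
$$|v-v'|\le2|\beta v-\beta'v'|/\beta'.\tag{10}$$
Applied to $p_{12}(0)$ and $R'q_{12}$, this yields $|e-R'e_3^*|\le C\delta$. The vector $s(0)b(0)=(I-ee^\top)p_{13}(0)$ is within $2\delta$ of $(I-ee^\top)R'q_{13}$, which in turn is within $C\delta$ of $\rho_3R'b_3^*$. A second use of (10) gives $|b(0)-R'b_3^*|\le C\delta$. Hence $\|R-R'\|\le C\delta$, and $|\xi_l(0)|=|p_{1l}(0)-Rq_{1l}|\le C\delta$ for all $l$. $\square$

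The next lemma is what allows the third neighbor to be removed.

**Lemma 6.** *Let $F$ be given by (6), and let $f(y)=F(|y|)y$ for $y\in\mathbb C$. Then $f$ is smooth, and $f(y)+ky$ and $Df$ are bounded. The point $y=\rho$ is a GES equilibrium of*
$$\dot y=f(y)-a,\tag{11}$$
*and both eigenvalues of the real Jacobian $Df(\rho)$ equal $-k$.*

**Proof.** The function $F$ is smooth and vanishes near $0$, so $f$ is smooth. For $r\ge r_1$ we have $|\zeta(r)|=r$, and $\zeta'$ is bounded. Hence $r(F(r)+k)$, $F(r)$, and $rF'(r)$ are bounded on $[0,\infty)$. This proves the two bounds.

*The equilibrium is unique.* Since $\zeta(\rho)=\rho c/|c|$, we have $f(\rho)=-k\rho+c=a$. For $r=|y|>r_0$,
$$|f(y)|^2=\chi(r)^2\big(k^2r^2-2k|c|h+|c|^2\big)=\chi(r)^2\big(|a|^2+k^2(r^2-\rho^2)\big),$$
where we used $|c|h=\rho\operatorname{Re}c$ and $a=c-k\rho$. Thus $|f(y)|<|a|$ for $|y|<\rho$, and $|f(y)|>|a|$ for $|y|>\rho$. On the circle $|y|=\rho$ we have $f(y)=ay/\rho$, which equals $a$ only at $y=\rho$.

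*There is an invariant half-line.* Put $\gamma(r)=(c/|c|)\overline{\zeta(r)}$ and $L=\{\gamma(r):r>r_1\}$. Then $L$ is an open half-line that contains $\gamma(\rho)=\rho$. Since $|\gamma(r)|=r$,
$$f(\gamma(r))=-k\gamma(r)+c\,\frac{|\zeta(r)|^2}{r^2}=-k\gamma(r)+c.$$
On $L$, equation (11) therefore reads $\dot y=-k(y-\rho)$. Every solution that meets $L$ stays in $L$ and tends to $\rho$. In particular, $-k$ is an eigenvalue of $Df(\rho)$.

*The second eigenvalue is also $-k$.* For $r>r_1$ we have $\operatorname{Re}F=-k+|c|h/r^2$, so
$$\operatorname{div}f=2\operatorname{Re}F+r\operatorname{Re}F'=-2k.$$
Thus $Df(\rho)$ has trace $-2k$, and $\rho$ is asymptotically stable.

*All solutions converge.* Let $W=|y-\rho|^2$. Since $f(y)+ky$ is bounded, $\dot W\le-kW+C$, so forward solutions are bounded. By the Poincaré–Bendixson theorem, each positive limit set either contains $\rho$ or is a periodic orbit. A periodic orbit encloses an equilibrium, which must be $\rho$. It would then meet the unbounded connected set $L$ and tend to $\rho$, which is impossible. So every positive limit set contains $\rho$, and $\rho$ is GAS. Lemma 3 shows that it is GES. $\square$

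Since $\dot p_1=0$ and the inputs (8) and (9) commute with rotations, an ordinary follower obeys
$$\dot x_l=u_l(x)-w(x_l)\tag{12}$$
in the spinning frame.

**Lemma 7.** *Let $l\ge4$ and $0<\lambda<k_l$, and set $x_j=q_j$ for all $j\in\mathcal N_l$ in (12). If $l$ is of type III, then $x_l=q_l$ is a GAS equilibrium, and all eigenvalues of its linearization have real part less than $-\lambda$. If $l$ is of type II, there is $\mu_l^0\ge k_l$ such that the same holds for every $\mu_l>\mu_l^0$.*

**Proof.** For type III, equation (12) becomes $\dot\xi_l=-k_l\xi_l-\omega\times\xi_l$. All eigenvalues of this linear system have real part $-k_l$.

For type II, we drop the index $l$ from the constants. We have $\psi=1$ and $e_l=e^*$. Write $x_l=o+\tilde ze^*+y$ with $y\perp e^*$, and put $\tilde y=y-y^*$. Subtracting (4) from (9) gives
$$\dot y=f(y)-a-\tilde z\,\eta,\qquad\dot{\tilde z}=-\mu\tilde z+\eta\cdot\tilde y.\tag{13}$$
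By Lemma 6, we may apply Lemma 1 to (11) and obtain a function $V(\tilde y)$. Along (13),
$$\frac{d}{dt}\Big(V+\frac{\kappa_3}{2}\tilde z^2\Big)\le-|\tilde y|^2+2\kappa_3|\eta||\tilde y||\tilde z|-\kappa_3\mu\tilde z^2.$$
The right side is negative definite if $\mu>\kappa_3|\eta|^2$. In that case the equilibrium is GAS.

Let $A=Df(\rho)$. The matrix $A+\lambda I$ is Hurwitz, so there is a positive definite $P$ with $(A+\lambda I)^\top P+P(A+\lambda I)=-I$. Along the linearization of (13), the form $V_2=\tilde y^\top P\tilde y+\tilde z^2$ satisfies
$$\dot V_2+2\lambda V_2=-|\tilde y|^2+2\tilde z\,\eta^\top(I-P)\tilde y-2(\mu-\lambda)\tilde z^2.$$
This is negative definite if $2(\mu-\lambda)>|(I-P)\eta|^2$, and the eigenvalue bound follows. We may therefore take
$$\mu_l^0=\max\Big\{k_l,\ \kappa_3|\eta|^2,\ \lambda+\tfrac12|(I-P)\eta|^2\Big\}.\tag{14}$$
$\square$

The last lemma concerns arbitrary graphs and laws. It is used for the converse results.

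**Lemma 8.** *Let $q$ be generic, and suppose a static local law on a directed graph stabilizes $q$. Let $\nu_0$ and $\nu_1$ be the numbers of agents with no neighbor and with exactly one neighbor. Then there is a rigid velocity field $\hat w$ such that*
$$\varphi_l\big((Rq_{lj})_{j\in\mathcal N_l}\big)=R\,\hat w(q_l)\quad\text{for all }l\text{ and all }R\in SO(3).\tag{15}$$
*Moreover:*

1. *$\nu_0\le1$.*
2. *If $\nu_0=1$, then $\hat w(q_l)=0$ for every agent $l$ with at most one neighbor.*
3. *If $\nu_0+\nu_1\ge3$, then $\hat w=0$.*

(The proof is in Appendix A.3.)

### 5.4 Main Results

**Theorem 1.** *Assume (A1) and (A2). Let $\sigma\in\mathbb R$, with $\sigma\ne0$ if some follower is of type II. Let $k_2,\dots,k_N>0$ and $0<\lambda<\min_lk_l$, and take $\mu_l>\mu_l^0$ for each type II follower. Then the closed loop (7)–(9) has a solution on $[0,\infty)$ from every $p(0)\in\mathbb R^{3N}$. There is a constant $M$ such that every solution satisfies, for some $R\in SO(3)$ and all $t\ge0$,*
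$$\Big(\sum_{l=1}^N\big|p_l(t)-p_1(0)-R\exp(t[\omega]_\times)q_{1l}\big|^2\Big)^{1/2}\le M\mathrm e^{-\lambda t}\operatorname{dist}(p(0),\mathcal S).\tag{16}$$
*In particular, the law stabilizes $q$ globally with rate $\lambda$.*

**Proof.** Take a solution of (7) and choose $R$ by Lemma 5. By that lemma and (12), the errors obey
$$\dot\xi_2=-k_2\xi_2,\qquad\dot\xi_3=-k_3\xi_3,\qquad\dot\xi_l=u_l(q+\xi)-w(q_l+\xi_l)\quad(l\ge4).\tag{17}$$
We regard (17) as a smooth autonomous system on $\mathbb R^{3(N-1)}$. It does not depend on $R$, and it is block lower triangular by (A1).

We first bound its solutions. For $l\ge4$, write $u_l=-B_lp_{il}+v_l$, where $i=i(l)<l$ is the neighbor so named in (8) or (9). For type III we take $B_l=k_lI$. For type II we take
$$B_l=k_lI+\psi_l\big((\mu_l-k_l)e_le_l^\top-(\omega\cdot e_l^*)[e_l]_\times\big).$$
In both cases $B_l$ and $v_l$ are bounded on $\mathbb R^{3N}$. For type II this uses the bound on $f(y)+ky$ in Lemma 6. Since $\mu_l\ge k_l$, we also have $\xi_l\cdot B_l\xi_l\ge k_l|\xi_l|^2$. Together with $\xi_l\cdot(\omega\times\xi_l)=0$, this gives
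$$\xi_l\cdot\dot\xi_l\le-k_l|\xi_l|^2+C|\xi_l|\big(1+|\xi_{i(l)}|\big).$$
Fix $\lambda<\lambda'<\lambda''<\min_lk_l$. By Young's inequality, there is $C_1>0$ with
$$\xi_l\cdot\dot\xi_l\le-\lambda''|\xi_l|^2+C_1\big(1+|\xi_{i(l)}|^2\big).$$
This also holds for $l=2,3$, with $i(l)=1$.

Let $W=\sum_{l\ge2}\theta^l|\xi_l|^2$ with $0<\theta<1$. Since $i(l)<l$, we have $\theta^l|\xi_{i(l)}|^2\le\theta W$. For small $\theta$ it follows that
$$\dot W\le-2(\lambda''-NC_1\theta)W+2NC_1\le-2\lambda'W+2NC_1.\tag{18}$$
Thus all solutions of (17) exist and are bounded for $t\ge0$. Together with Lemma 5, this proves the existence claim.

The origin of the $(\xi_2,\xi_3)$ subsystem is GAS. Adding agents $4,\dots,N$ one at a time and applying Lemmas 7 and 2 at each step, we find that the origin of (17) is GAS. The Jacobian at the origin is block triangular, so by Lemma 7 all its eigenvalues have real part less than $-\lambda$. Lemma 3, with (18), and then Lemma 5 give
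$$|\xi(t)|\le C\mathrm e^{-\lambda t}|\xi(0)|\le M\mathrm e^{-\lambda t}\operatorname{dist}(p(0),\mathcal S).$$
The left side of (16) equals $|\xi(t)|$. $\square$

**Remark 2.** On the frameworks of Liu and de Queiroz (2020), we may take $\sigma=0$, and no gain $\mu_l$ occurs. The formation then comes to rest, and the global estimate (16) holds for all positive gains. For a type II follower, the threshold (14) does not depend on $N$ or on the gains of the other agents. The constant $M$ depends on all the design data, and we do not claim that it stays bounded as $\sigma\to0$ or $N\to\infty$.

**Remark 3.** Let $q$ be a regular tetrahedron and $\mathcal N_4=\{1,3\}$. Then $o_4$ is the midpoint of $q_1q_3$, and (3) holds because the faces $123$ and $134$ are not perpendicular. Five links therefore stabilize the tetrahedron globally, although no agent can compute the distance between agents 2 and 4 or the signed volume.

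We next determine all acyclic graphs on which a generic shape can be stabilized.

**Theorem 2.** *Let $q$ be generic and let $G$ be acyclic.*

*(a) Some static local law stabilizes $q$ if and only if exactly one agent has no neighbor, exactly one agent has a single neighbor, and exactly one agent has these two agents as its entire neighbor set.*

*(b) Some static local law stabilizes $q$ at rest if and only if, in addition, the other $N-3$ agents each have at least three neighbors.*

*In both cases, the stabilization can be made global with any prescribed rate. In case (a), any nonzero spin rate can also be prescribed.*

**Proof.** Number the agents so that $\mathcal N_l\subseteq\{1,\dots,l-1\}$. The condition in (a) then says that $\mathcal N_2=\{1\}$, that $\mathcal N_3=\{1,2\}$, and that each $\mathcal N_l$ with $l\ge4$ contains a pair other than $\{1,2\}$.

*Sufficiency.* For (a), each ordinary follower keeps one such pair and ignores its other neighbors. For (b), it keeps three neighbors, and we set $\sigma=0$. Lemma 4 and Theorem 1 give the claims, including the last two.

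*Necessity.* Take all frames equal to the identity, and let $g_t$ be the flow of the field $\hat w$ of Lemma 8. Agent 1 has no neighbor, so part 1 of that lemma shows that every other agent has one. In particular, $\mathcal N_2=\{1\}$. By part 2, $\hat w$ vanishes at $q_1$ and $q_2$. Hence each $g_t$ is a rotation about the line $q_1q_2$.

We claim that there are no agents $m<l$ and line $\ell$ with all of the following properties:

- $\ell$ contains $q_j$ for every $j\in\mathcal N_l$;
- the rotations about $\ell$ commute with every $g_t$;
- no plane contains $\ell$, $q_l$, and $q_m$.

Suppose they exist. By the third property, there are arbitrarily small rotations $T$ about $\ell$ with $|Tq_l-q_m|\ne|q_{lm}|$. Start from $q$ with $q_l$ replaced by $Tq_l$. By (15) and the first two properties, the curves
$$p_j(t)=g_tq_j\quad(j<l),\qquad p_l(t)=Tg_tq_l$$
solve the closed subsystem of agents $1,\dots,l$. This solution is unique, because the law is $C^1$ along it. The distance $|p_l(t)-p_m(t)|=|Tq_l-q_m|$ is then constant and incorrect. This contradicts (2) and proves the claim.

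Suppose $\mathcal N_l=\{j\}$ for some $l\ge3$. Then $\nu_0+\nu_1\ge3$, so every $g_t$ is the identity. Choose $m\in\{1,2\}\setminus\{j\}$, and let $\ell$ be the line through $q_j$ normal to the plane of $q_j,q_l,q_m$. This violates the claim. Hence every agent $l\ge3$ has at least two neighbors, and $\mathcal N_3=\{1,2\}$.

Suppose $\mathcal N_l=\{1,2\}$ for some $l\ge4$. Then $m=3$ and $\ell=q_1q_2$ violate the claim. This proves (a).

Finally, suppose the law stabilizes $q$ at rest, so that every $g_t$ is the identity. If $\mathcal N_l=\{i,j\}$ for some $l\ge4$, then $\ell=q_iq_j$ and any $m\in\{1,2,3\}\setminus\{i,j\}$ violate the claim. This proves (b). $\square$

Allowing cycles does not lower the number of links any further.

**Theorem 3.** *Let $q$ be generic and let $G$ be any directed graph. If a static local law on $G$ stabilizes $q$, then $|\mathcal E|\ge2N-3$. For every $N\ge4$, this bound is attained by a law that stabilizes $q$ globally.*

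**Proof.** For attainment, apply Theorem 2(a) with $\mathcal N_1=\emptyset$, $\mathcal N_2=\{1\}$, and $\mathcal N_l=\{l-2,l-1\}$ for $l\ge3$.

Now suppose a stabilizing law exists and $|\mathcal E|\le2N-4$. Since $|\mathcal E|\ge2N-2\nu_0-\nu_1$ and $\nu_0\le1$, either $\nu_0=1$ and $\nu_1\ge2$, or $\nu_0=0$ and $\nu_1\ge4$. In both cases $3\nu_0+2\nu_1\ge7$, and Lemma 8 gives $\hat w=0$.

Take all frames equal to the identity. Then $q$ is an equilibrium; let $J$ be the closed-loop Jacobian there. An agent with no neighbor contributes three zero rows to $J$. If $\mathcal N_l=\{j\}$, then (15) shows that $\varphi_l$ vanishes on the sphere of radius $|q_{lj}|$. The three rows of this agent therefore have rank at most one. Hence
$$\operatorname{rank}J\le3N-3\nu_0-2\nu_1\le3N-7.$$
Since $\dim T_q\mathcal S=6$, the kernel of $J$ contains a unit vector $v$ orthogonal to $T_q\mathcal S$.

Fix $\tau>0$ with $M\mathrm e^{-\lambda\tau}<1$, where $M$ and $\lambda$ are the constants in (2). As $\varepsilon\downarrow0$, the solution from $q+\varepsilon v$ satisfies
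$$p(\tau)=q+\varepsilon\exp(\tau J)v+o(\varepsilon)=q+\varepsilon v+o(\varepsilon).$$
Thus $\operatorname{dist}(p(\tau),\mathcal S)=\varepsilon+o(\varepsilon)$. But (2) bounds this distance by $M\mathrm e^{-\lambda\tau}\varepsilon$, a contradiction. $\square$

## 6. Conclusion

A generic 3D shape can be stabilized globally and exponentially with $2N-3$ directed links by a static law that needs neither communication nor aligned frames. The price is a steady spin, which can be arbitrarily slow, and one gain threshold for each two-neighbor ordinary follower. Within the class of static local laws, fewer links do not permit even local exponential stabilization of a generic shape. On acyclic graphs, stabilization at rest requires the $3N-6$ links used by Liu and de Queiroz (2020).

We have not treated collision avoidance or the size of the transient. For graphs with cycles, we have given the sharp link count but not a full characterization.

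## Appendix A. Lemma Proofs

### A.1 Lemma 3

Let $K=\{W\le C/(2\lambda'-2\lambda)\}$. Outside the interior of $K$ we have $\dot W\le-2\lambda W$. Hence $K$ is forward invariant, and the required estimate holds until the solution enters $K$.

By linearization, the estimate also holds for all solutions that start in a small open ball $\mathcal B$ about the origin. Since $K$ is compact and the origin is GAS, there is $\tau$ such that every solution starting in $K$ reaches $\mathcal B$ within time $\tau$. During that time $|x(t)|\le\mathrm e^{\kappa\tau}|x(0)|$, where $\kappa$ is a Lipschitz constant of $\Phi$ on $K$. The estimate thus holds in this middle stage with constant $\mathrm e^{(\kappa+\lambda)\tau}$. Multiplying the constants of the three stages gives $M$. $\square$

### A.2 Lemma 4

The quantity $|q_{ij}|^2\Delta_l$ is a polynomial in $q$ with integer coefficients. It suffices to find one configuration at which it is nonzero. Exchanging $i$ and $j$ only changes its sign, so we may assume $j\notin\{1,2\}$.

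Take $q_1=0$, $q_2=(0,0,1)$, and $q_j=(1,0,0)$. If $i\notin\{1,2\}$, also take $q_i=0$. Choose $q_l\ne q_j$ with second coordinate zero and $q_{jl}\perp q_{ij}$. Then $o_l=q_j$ and $q_{12}\times(o_l-q_1)=(0,1,0)$. The vector $q_{li}\times q_{lj}$ is a nonzero multiple of $(0,1,0)$, so $\Delta_l\ne0$. $\square$

### A.3 Lemma 8

For every choice of frames, (2) implies that the solution from $q$ stays in $\mathcal S$. Its initial velocity is therefore given by a rigid velocity field. Let $\hat w$ be the field obtained when all frames are the identity.

Now change only the frame of agent $l$, to $R^\top$. The new field agrees with $\hat w$ at the other $N-1\ge3$ points. These are not collinear, so the new field equals $\hat w$. Evaluating (1) for agent $l$ gives (15).

By (15), every rotation that fixes all the vectors $q_{lj}$, $j\in\mathcal N_l$, also fixes $\hat w(q_l)$. Thus
$$\hat w(q_l)=0\ \text{ if }\mathcal N_l=\emptyset,\qquad\hat w(q_l)\in\mathbb R\,q_{lj}\ \text{ if }\mathcal N_l=\{j\}.\tag{19}$$

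*Part 1.* An agent without neighbors has a constant input, which is zero by (19). Two such agents could never correct an error in their distance.

*Part 2.* Let agent $m$ have no neighbor, so that $\hat w(q_m)=0$. Then $\hat w(q_l)\perp q_{lm}$ for every $l$. If $\mathcal N_l=\{j\}$, genericity gives $q_{lj}\cdot q_{lm}\ne0$, so (19) forces $\hat w(q_l)=0$.

*Part 3.* If $\nu_0=1$, part 2 shows that $\hat w$ vanishes at three noncollinear points, so $\hat w=0$.

Otherwise, three agents have a single neighbor each. Relabel them $1,2,3$, and let $j(l)$ be the neighbor of $l$. Write $\hat w(q_l)=\beta_lq_{lj(l)}$ and $H_{lm}=q_{lj(l)}\cdot q_{lm}$. The identities $(\hat w(q_l)-\hat w(q_m))\cdot q_{lm}=0$ become
$$\beta_lH_{lm}+\beta_mH_{ml}=0,\qquad1\le l<m\le3.$$
Up to sign, the determinant of this linear system is
$$H_{12}H_{23}H_{31}+H_{21}H_{32}H_{13},$$
a polynomial in $q$ with integer coefficients. If $q_1,q_2,q_3$ form an equilateral triangle and all other points lie at its centroid, then every $H_{lm}$ is positive. The polynomial is therefore not identically zero, and it does not vanish at a generic $q$. Hence $\beta_1=\beta_2=\beta_3=0$, and again $\hat w=0$. $\square$
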